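# Ex Post ROI Constraints Cost Deterministic Combinatorial Auctions a Factor of $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder with an ex post return on investment (ROI) constraint requires her value to be at least $M$ times her payment in every auction. Lv, Bei, Zheng and Wu showed that in single-parameter environments such constraints change the truthful payments but leave monotone allocation rules implementable. We show that the situation in combinatorial auctions is as bad as possible. For $n$ bidders with public targets at least $1+\delta$ and $\widetilde O(n^3/\delta)$ items, we construct independent valuations with two properties that hold with high probability: all bidders can receive nearly the maximum value together, and any given deterministic truthful mechanism with non-negative payments serves at most one of them. As the number of items grows, the best welfare ratio of deterministic or universally truthful mechanisms therefore tends to $n$ for every $M>1$, although it equals $1$ at $M=1$. The bound does not extend to general lotteries. When the constraint applies to every realization of the lottery, we give an exponential-time truthful-in-expectation mechanism with ratio $2e$.

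## 1 Introduction

Advertisers on online platforms often state a minimum return on investment (ROI), that is, a minimum ratio between the value they obtain and the money they spend. An advertiser who wins few auctions cannot rely on averaging, so she may need the ratio to hold *ex post*, in each auction.

Lv, Bei, Zheng and Wu [11] studied utility-maximizing bidders with such constraints in single-parameter environments. They proved that monotonicity still characterizes the truthful allocation rules, and that the constraint only subtracts a rebate from the Myerson payment. Up to the treatment of ties, ROI constraints therefore cost no welfare there, and randomization is needed only to raise revenue.

An advertiser may, however, have separate values for many bundles of placements. Without ROI constraints, the VCG mechanism is deterministic, truthful and efficient for all such valuations. It is natural to hope that rebates would repair VCG as well, at least approximately, when the targets are close to one. We show that they cannot, and neither can any other deterministic mechanism.

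### 1.1 Our Results

We keep the utility model of [11], with public targets $M_i>1$ and non-negative payments, and allow arbitrary monotone valuations over $m$ items.

Our main result is a tight lower bound (Theorem 1 and Corollary 1). Let $\delta,\eta\in(0,1]$ and suppose all targets are at least $1+\delta$. With $O(\delta^{-1}n^3\log^2(n/\eta\delta))$ items, no deterministic or universally truthful mechanism has welfare ratio below $n-\eta$. Selling everything as one bundle achieves a ratio arbitrarily close to $n$. The lower bound holds for a known product prior and makes no computational assumption.

The difficulty is that these bidders respond to prices almost as quasilinear bidders do. We avoid characterizing all truthful mechanisms. We show instead that if two bidders win together with noticeable probability, then their prices form a consistent system that we call a *ladder*. In a ladder, the discount offered to one bidder must grow repeatedly by a factor of about $M_i$, until her price would have to be negative.

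We then show that the restriction on randomness is necessary. VCG with random weights, drawn according to the power law in the optimal auction of [11], has ratio at most $(en)^{M-1}$, where $M=\max_iM_i$ (Proposition 1). A second mechanism has ratio $2e$ for all targets, provided the constraint applies to each realization of the lottery (Theorem 2).

### 1.2 Related work

The utility model appears in Cavallo et al. [2] and is developed in [11]. Golrezaei et al. [10] study ex ante constraints. Zhuang et al. [15] allow private ex post targets for a single item, and show that deterministic mechanisms lose essentially at most the largest target as a factor in revenue. Aggarwal et al. [1] give a truthful mechanism for unit-demand bidders with maximum prices.

The closest lower bounds concern *value maximizers*, who never trade value for a lower price. Informally, this is the case $M=\infty$. For these bidders, Fadaei and Bichler [7] give a factor-$n$ bound on the revenue of deterministic mechanisms, and Wilkens et al. [14] show that a family of greedy mechanisms has welfare ratio $\Theta(n)$. In the related model with verification and no money, Fotakis et al. [8] prove lower bounds of $2$ for deterministic and $5/4$ for universally truthful mechanisms. In those models, prices cannot steer a bidder to a less valuable affordable bundle. For finite $M$ they can, and this is what our proof must overcome. Ma et al. [12] prove a dictatorship theorem for non-quasilinear social choice, where agents cannot be excluded from the chosen outcome.

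We use a set system of Nisan [13] and a standard spectral argument for intersecting families (see [9]). The idea of withholding part of an allocation to provide incentives, used in Theorem 2, appears in Cole et al. [4].

## 2 Preliminaries

There are $n\ge2$ bidders and $m$ items, and $[q]$ denotes $\{1,\dots,q\}$. Bidder $i$ has a public target $M_i\in(1,\infty)$ and a private monotone valuation $t_i$ on bundles, with $t_i(\emptyset)=0$. Following [11], we call $v_i=t_i/M_i$ her *value*. Her utility for bundle $S$ at payment $p$ is

$$
u_i=\begin{cases}M_iv_i(S)-p&\text{if }p\le v_i(S),\\-\infty&\text{otherwise.}\end{cases}\tag{1}
$$

A mechanism maps reports to disjoint bundles and non-negative payments. Some restriction on subsidies is necessary, since paying bidder $i$ the amount $M_i\sum_{i'\ne i}v_{i'}(S_{i'})$ implements the efficient allocation.

**Definition 1 (Truthfulness).** A deterministic mechanism is *truthful* if, whatever the others report, a truthful report maximizes (1) and makes it non-negative. A distribution over such mechanisms is *universally truthful*. A randomized mechanism is *truthful in expectation* if the same conditions hold for the expectation of (1).

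In the last notion, a report that violates the constraint with positive probability has utility $-\infty$. The formulation in [11] instead compares the expected payment of a lottery with its expected value. The distinction affects only Theorem 2.

**Definition 2 (Ratio).** The *welfare* is $\sum_iv_i(S_i)$, and $\mathsf{OPT}$ is its maximum. A mechanism has *ratio* $\rho$ if its expected welfare is at least $\mathsf{OPT}/\rho$ on every profile.

Multiplying one bidder's values and payments by a positive constant preserves her preferences. All our bounds on ratios therefore hold for the objective $\sum_it_i(S_i)$ too.

## 3 Lower Bound for Deterministic Auctions

Exact efficiency already fails with two items, through a manipulation familiar from assignment without money [6].

**Example 1.** There are two items $A,B$ and two unit-demand bidders. Bidder 2 has values $(1,0)$ and bidder 1 has values $(1+\eta,2\eta)$, where $0<\eta<(M_1-1)/(2M_1)$. Efficiency gives $B$ to bidder 1, for a utility of at most $2M_1\eta$. If she reports $(1+\eta,0)$, she receives $A$ and pays at most $1+\eta$. Her utility is then at least $M_1-1$, which is larger.

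The loss in this example vanishes as $M_1\to1$. Our main theorem shows that with more items the loss is as large as it can be.

**Theorem 1 (One Winner).** *Let $n\ge2$ and $\varepsilon,\delta\in(0,1]$, and fix targets $M_i\ge1+\delta$. For some $m=O(\delta^{-1}n^3\log^2(n/\varepsilon\delta))$, there are independent, finitely supported distributions of valuations on $m$ items, with values in $[0,1]$, such that:*

1. *with probability at least $1-\varepsilon$, some allocation gives every bidder value at least $1-\varepsilon$;*
2. *every deterministic truthful mechanism gives positive value to two or more bidders with probability at most $\varepsilon$.*

**Corollary 1.** *Let $\eta,\delta\in(0,1]$ and $M_i\ge1+\delta$ for all $i$. For some $m=O(\delta^{-1}n^3\log^2(n/\eta\delta))$, every universally truthful mechanism has ratio at least $n-\eta$. For every $m$, some deterministic truthful mechanism has ratio $(1+\eta)n$.*

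*Proof.* Take $\varepsilon=\eta/(2n^2)$ in Theorem 1. Every deterministic truthful mechanism, and hence every mixture of them, has expected welfare at most $1+n\varepsilon$. On the other hand, $\mathbb E[\mathsf{OPT}]\ge n(1-\varepsilon)^2$. The quotient is at least $n-\eta$.

For the upper bound, round each positive bid for the grand bundle down to an integer power of $1+\eta$. Give all items to the highest rounded bid, breaking ties by index. Charge the least power with which that bidder would win, or zero if nobody else has a positive bid. A bidder with positive value wins exactly when she can afford a price that her report does not affect, so the mechanism is truthful. The winner's value is at least $\mathsf{OPT}/((1+\eta)n)$. ∎

Payments never exceed values, so on this prior the expected revenue of a universally truthful mechanism is also at most $1+n\varepsilon$.

We prove Theorem 1 in three steps.

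1. We construct the prior and describe a truthful mechanism by its prices (Lemmas 1 and 2).
2. We show that two frequent co-winners yield a ladder (Lemma 3).
3. We show that no ladder exists (Lemma 4).

**The prior.** Let $r$ be the least integer with $r\ge1/\delta$ and $(1+\delta)^r\ge\lceil100nr/\varepsilon\rceil$. Set

$$
L=\lceil100nr/\varepsilon\rceil,\qquad R=5r,\qquad L_0=L-2nR,
$$
$$
k=L^{6r+64},\qquad\theta=k^{-9},\qquad N=\theta^{-(2n+1)},\qquad m=\lceil3n^2\ln(nN)\rceil .
$$

Then $L\ge200$ and $r=O(\delta^{-1}\log(n/\varepsilon\delta))$. Since $\ln N=O(nr\log L)$, the number $m$ has the stated order.

For each *outcome* $a\in[N]$, fix a partition $(S_{1,a},\dots,S_{n,a})$ of the items, such that

$$
S_{i,a}\cap S_{i',b}\ne\emptyset\quad\text{whenever }i\ne i'\text{ and }a\ne b.\tag{2}
$$

Such partitions exist, as in [13]. If every item is assigned uniformly and independently in each outcome, then (2) fails with probability at most $n^2N^2e^{-m/n^2}<1$.

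Each bidder $i$ has a *level* $\ell_i(a)\in\{0,\dots,L\}$ for each outcome, and all levels are independent. A level equals $x\in[L]$ with probability

$$
w_x=\begin{cases}\theta^2&x\le L_0,\\\theta^{\,2+\lceil(x-L_0)/R\rceil}&x>L_0,\end{cases}
$$

and equals $0$ otherwise. We will use the following facts:

$$
w_x\le\theta^2,\qquad w_{x'}\ge\theta w_x\ \text{ if }x'\le x+R,\qquad Nw_x=\theta\ \text{ if }x>L-R.\tag{3}
$$

To break ties, bidder $i$ also draws an independent number $\xi_i$, uniformly from a fixed set of $nLN^2(L+1)^{nN}$ points in $(0,1/(N\max_jM_j))$. Let $z_i(a)=\ell_i(a)+a\xi_i$ if $\ell_i(a)>0$, and $z_i(a)=0$ otherwise. Her valuation is

$$
v_i(S)=\max\{z_i(a):S_{i,a}\subseteq S\},
$$

where an empty maximum is zero. All values are below $L+1$, and we rescale them at the end.

**Prices.** Fix a deterministic truthful mechanism. Given the others' types, let $P_i(a)$ be the least payment at which some report in the support gives bidder $i$ a superset of $S_{i,a}$. Let $P_i(a)=\infty$ if no report does. Outcome $a$ is *affordable* to her if $\ell_i(a)>0$ and $P_i(a)\le z_i(a)$. She *wins* $a$ if her bundle contains $S_{i,a}$ and has value $z_i(a)>0$. Thus she has positive value exactly when she wins some outcome.

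**Lemma 1.** *A bidder who has an affordable outcome wins some outcome. Any outcome she wins is affordable and maximizes $M_iz_i(a)-P_i(a)$ among her affordable outcomes. If two different bidders win $a$ and $b$, then $a=b$.*

*Proof.* If $b$ is affordable, the report attaining $P_i(b)$ gives utility at least $M_iz_i(b)-P_i(b)>0$. Truthful reporting gives at least as much. Payments are non-negative, so her value is positive.

If she wins $a$ and pays $p$, then $P_i(a)\le p\le z_i(a)$. Hence $a$ is affordable, and $M_iz_i(a)-P_i(a)$ is at least her truthful utility. This gives the second claim. The third follows from (2). ∎

Call $\xi=(\xi_1,\dots,\xi_n)$ *generic* if, for every $i$ and all levels of the other bidders, the finite numbers among $M_ia\xi_i-P_i(a)$, $a\in[N]$, are distinct. The prices $P_i$ do not depend on $\xi_i$. Given $\xi_{-i}$, each choice of the other bidders' levels and of $a\ne b$ therefore excludes at most one value of $\xi_i$. So $\xi$ is generic with probability at least $1-1/L$.

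Let the *threshold* $T_i(a)$ be the least $x\in[L]$ with $P_i(a)\le x+a\xi_i$, or $L+1$ if there is none. Then $a$ is affordable exactly when $T_i(a)\le\ell_i(a)$. In that case $T_i(a)-1\le P_i(a)\le T_i(a)+a\xi_i$, and so

$$
0\le\big(M_iz_i(a)-P_i(a)\big)-\big(M_i\ell_i(a)-T_i(a)\big)<2.\tag{4}
$$

Now fix a generic $\xi$, two bidders renamed 1 and 2, and the levels of all other bidders. Write $\pi(a)=T_1(a)$ and $\sigma(a)=T_2(a)$. Then $\pi$ depends only on $\ell_2$, and $\sigma$ only on $\ell_1$.

A *state* is a tuple $c=(x,\pi,y,\sigma)$ with $x,y\in[L]$ and $\pi,\sigma\in[L+1]$. An outcome at which both levels are positive has the state $(\ell_1(a),\pi(a),\ell_2(a),\sigma(a))$. A state is affordable to bidder 1 if $\pi\le x$, affordable to bidder 2 if $\sigma\le y$, and *shared* if both hold. Put

$$
U_1(c)=M_1x-\pi,\qquad U_2(c)=M_2y-\sigma .
$$

**Definition 3 (Consistency).** A set of states is *consistent* if any two members $c,c'$ satisfy:

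- **(C1)** It is not the case that $c$ is affordable only to bidder 1 and $c'$ only to bidder 2.
- **(C2)** If $c$ is shared, $c'$ is affordable to bidder $j$, and $U_j(c')\ge U_j(c)+2$, then $c'$ is shared and $U_{3-j}(c')>U_{3-j}(c)-2$.

**Lemma 2.** *If $a$ and $b$ are the only outcomes at which both $\ell_1$ and $\ell_2$ are positive, then their states form a consistent set.*

*Proof.* In the situations described by (C1) and (C2), each bidder has an affordable outcome. By Lemma 1 they win the same outcome. It is affordable to both, so it is $a$ or $b$. This proves (C1).

In (C2), bidder $j$ strictly prefers the outcome with state $c'$, by (4). That outcome is therefore the one they win. So it is shared and the other bidder weakly prefers it, and (4) gives the inequality. ∎

**Definition 4 (Ladder).** Let $x^*,y^*\in[L-R]$, and put $X=x^*+R$ and $Y=y^*+R$. A *ladder* at $(x^*,y^*)$ is a chain $K_0\subseteq\dots\subseteq K_{2r}$ of sets of states such that:

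- **(L1)** $K_0$ contains a shared state with levels $(x^*,y^*)$.
- **(L2)** If $t<2r$ and $(x,\pi,y,\sigma)\in K_t$, then $K_{t+1}$ contains a state of the form $(x',\pi,y,\cdot)$ for every $x'\in[X]$, and one of the form $(x,\cdot,y',\sigma)$ for every $y'\in[Y]$.
- **(L3)** $K_{2r}$ is consistent.

Condition (L2) says that a bidder can change her own level while keeping her own threshold. The other bidder's threshold may react arbitrarily. The next lemma is proved in Appendix B.

**Lemma 3.** *Suppose that, with probability at least $L^{-5}$ over $(\ell_1,\ell_2)$, bidders 1 and 2 both win an outcome at which their levels are $(x^*,y^*)$. Then $x^*,y^*\le L-R$, and there is a ladder at $(x^*,y^*)$.*

**Lemma 4.** *There is no ladder.*

*Proof.* Suppose there is one. By (C1) and symmetry, we may assume that every state of $K_{2r}$ affordable to bidder 1 is shared.

We first find a shared state $d$ that is very good for bidder 1 and nearly the worst for bidder 2. Apply (L2) to the state in (L1) to raise bidder 1's level to $X$. The resulting state $d_{y^*}=(X,\cdot,y^*,\sigma)\in K_1$ is affordable to her, so it is shared. For each $y\in[y^*-1]$, choose $d_y=(X,\cdot,y,\sigma)\in K_2$. Let $y_0$ be least such that $d=d_{y_0}$ is shared. Then

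$$
U_1(d)\ge(M_1-1)X.\tag{5}
$$

We claim that every shared $c\in K_{2r}$ in which bidder 2's level is at least $y^*$ satisfies

$$
U_2(c)>U_2(d)-M_2-2.\tag{6}
$$

There are two cases.

- If $\sigma=y_0$, then $U_2(d)=(M_2-1)y_0\le(M_2-1)y^*\le U_2(c)$.
- If $\sigma<y_0$, then $d_{y_0-1}$ is affordable to bidder 2 but not shared. By (C2), $U_2(d)-M_2=U_2(d_{y_0-1})<U_2(c)+2$.

Next we construct shared states $c_t\in K_{2t}$ with levels $(x_t,y^*+5t)$ and $x_t\le X$, for $t=0,\dots,r$. Let $c_0$ be the state in (L1).

Given $c_t$ with $t<r$, use (L2) to raise bidder 2's level by 5. Call the result $c'\in K_{2t+1}$, and let $\pi'$ be bidder 1's threshold in it. Bidder 2 can afford $c'$, and (6) gives

$$
U_2(c')=U_2(c_t)+5M_2>U_2(d)+2.
$$

By (C2) and (5), the state $c'$ is shared and $M_1x_t-\pi'>(M_1-1)X-2$. Equivalently,

$$
X-\pi'>M_1(X-x_t)-2.\tag{7}
$$

Now use (L2) to move bidder 1's level to $x_{t+1}=\pi'\le x_t$. The resulting state $c_{t+1}\in K_{2t+2}$ is affordable to her, and hence shared.

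Put $\gamma_t=X-x_t-2/\delta$. Then $\gamma_0=5r-2/\delta\ge1$, and (7) gives $\gamma_{t+1}>(1+\delta)\gamma_t$. Thus $\gamma_r>(1+\delta)^r\ge L$, which contradicts $\gamma_r<X\le L$. ∎

*Proof of Theorem 1.* Divide all values by $L+1$.

The probability that no outcome has level $L_0$ for all bidders is $(1-\theta^{2n})^N\le e^{-1/\theta}\le\varepsilon$. Since $L_0/(L+1)\ge1-\varepsilon$, the first statement follows.

For the second, condition on a generic $\xi$. Apply Lemmas 3 and 4 and average over the other bidders' levels. This shows that any given two bidders both win at any given two levels with probability below $L^{-5}$. The probability of two or more winners is therefore at most $1/L+n^2L^2L^{-5}\le2/L\le\varepsilon$. ∎

## 4 Randomized Auction Design for General Valuations

We now show that Corollary 1 cannot be extended to truthfulness in expectation. Both mechanisms in this section start from weighted VCG [3, 5]. They draw independent weights $\lambda_i>0$ and select an allocation maximizing $\sum_i\lambda_iv_i(S_i)$, with ties broken in a fixed order. We make no claim of computational efficiency.

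Fix bidder $i$ and the other reports. Let $D(S)\ge0$ be the decrease in the others' optimal weighted welfare when the items of $S$ are removed. Let $S^v$ be the random bundle selected for her when she reports $v$. At $\lambda=\lambda_i$ it attains the maximum in

$$
H_v(\lambda)=\max_S\{\lambda v(S)-D(S)\}.
$$

For fixed weights of the others, $H_v$ is convex and piecewise linear. Also $H_v(0)=0$, and $H_v'(\lambda_i)=v(S^v)$ at every point of differentiability. Define

$$
V(v)=\mathbb E[v(S^v)],\qquad h(v)=\mathbb E[H_v(\lambda_i)/\lambda_i],
$$

so that $0\le h\le V$. For a true valuation $v$ and a report $b$, put $\Delta=\mathbb E[v(S^b)-b(S^b)]$. Using $S^b$ as a candidate in the maximum defining $H_v$ gives

$$
h(v)\ge h(b)+\Delta.\tag{8}
$$

In both mechanisms, a report with $V(b)=0$ receives nothing and pays nothing. This loses no expected welfare, and such a report is never a profitable deviation. We assume $V(b)>0$ below.

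**Proposition 1.** *Let $M=\max_iM_i$. Some truthful-in-expectation mechanism has ratio $(en)^{M-1}$. It remains truthful if the ROI constraints apply only to expected values and payments.*

*Proof.* Let $\alpha=1/(M-1)$ and $\Pr[\lambda_i>z]=z^{-\alpha}$ for $z\ge1$. Integration by parts gives $V(b)=(\alpha+1)h(b)-\alpha\,\mathbb E[H_b(1)]$. Hence $h(b)\ge(1-1/M)V(b)$, and

$$
\beta=M_i\big(1-h(b)/V(b)\big)\in[0,1].
$$

Give the bidder $S^b$ and charge $\beta\,b(S^b)$. A truthful report always meets her constraint and yields utility $M_ih(v)$. Even if the constraint is ignored, the report $b$ yields only $M_i(h(b)+\Delta)\le M_ih(v)$, by (8).

All weights are at least 1, so the welfare is at least $\mathsf{OPT}/\max_i\lambda_i$. The variable $1/\max_i\lambda_i$ is distributed as the $(M-1)$-th power of the minimum of $n$ independent uniform variables on $[0,1]$. Its mean is $\prod_{j=1}^n j/(j+M-1)\ge(en)^{-(M-1)}$. ∎

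Here a single-minded bidder with value $v\le D(S)$ wins with probability $(v/D(S))^{1/(M-1)}$. This is the allocation curve of the optimal single-bidder auction in [11]. For large targets, we also use first-price payments, as that auction does.

**Theorem 2.** *For all public targets $M_i>1$ and all monotone valuations, some mechanism that is truthful in expectation in the sense of Definition 1 has ratio $2e$.*

*Proof.* Draw the weights uniformly from $(0,1]$, so that $V(v)=\mathbb E[H_v(1)]$. We first note that

$$
v(S^b)\ge b(S^b)\text{ almost surely}\quad\Longrightarrow\quad V(v)\ge V(b).\tag{9}
$$

Indeed, the hypothesis gives $H_v(\lambda_i)\ge H_b(\lambda_i)$ almost surely. By continuity, $H_v(1)\ge H_b(1)$ for almost all weights of the others.

Write $M=M_i$ and $q=M/(M-1)$. For $s\ge0$, define

$$
\phi(s)=\min\{1,e^{qs-1}\},\qquad g(s)=\begin{cases}(M-1)e^{qs-1}&s\le1/q,\\Ms&s\ge1/q.\end{cases}
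$$

Then $g'=M\phi$, the function $g$ is convex, and $g(s)\ge Ms\ge sg'(s)$. It follows that, for $V>0$ and $h\ge0$, the function $G(V,h)=Vg(h/V)$ is non-decreasing in both arguments, convex in $h$, and at least $Mh$. Set $G(0,0)=0$.

Given the report $b$, let $s=h(b)/V(b)$. With probability $\phi(s)$, independently of the weights, give the bidder $S^b$ and charge $\min\{1,M(1-s)\}\,b(S^b)$. Otherwise give and charge nothing. A truthful report always meets her constraint and yields utility $G(V(v),h(v))\ge0$. Now consider a deviation $b$.

- If $s\ge1/q$, her utility is at most $M(h(b)+\Delta)\le Mh(v)\le G(V(v),h(v))$.
- If $s<1/q$, she pays her bid. Her utility is $-\infty$ unless the hypothesis of (9) holds. When it holds, $\Delta\ge0$ and her utility is
$$
G(V(b),h(b))+g'(s)\Delta\le G(V(b),h(b)+\Delta)\le G(V(v),h(v)),
$$
by convexity, (8) and (9).

The mechanism is therefore truthful in expectation. Each bidder keeps her selected bundle $S_i$ with probability at least $1/e$. Comparing with a fixed optimal allocation gives

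$$
\mathbb E\sum_iv_i(S_i)\ge\mathbb E\sum_i\lambda_iv_i(S_i)\ge\mathsf{OPT}/2 .
$$

Together these bounds give the ratio $2e$. ∎

## 5 Conclusion

Ex post ROI constraints cost essentially no welfare in single-parameter environments. With general valuations and enough items, any target above one leaves deterministic and universally truthful auctions no better in the worst case than selling the grand bundle. Lotteries recover a constant fraction of the welfare when the constraint applies to each realization.

Three questions remain. For fixed targets, Corollary 1 gives a lower bound of $\Omega(m^{1/3}/\log^{2/3}m)$ in terms of the number of items, and we have not determined the right exponent. We have also not determined the best constant in Theorem 2. Finally, we do not know whether a constant ratio is possible for fixed $M$ when bidders may average their constraint over the mechanism's coins.

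## A A Lemma on Disjoint Sets

We include a proof of the following standard fact.

**Lemma 5.** *Let a random subset of a finite set contain each element independently with probability $\omega\in(0,1/2]$. If two families $\mathcal A,\mathcal B$ of subsets each have probability greater than $\omega$, then some $A\in\mathcal A$ and $B\in\mathcal B$ are disjoint.*

*Proof.* Independently put each element in $A$ only, in $B$ only, or in neither, with probabilities $\omega$, $\omega$ and $1-2\omega$. The sets $A$ and $B$ are disjoint, and each has the given distribution.

The functions

$$
\chi_I(A)=\prod_{a\in I}\frac{\mathbf 1[a\in A]-\omega}{\sqrt{\omega(1-\omega)}}
$$

form an orthonormal basis. With $\tau=\omega/(1-\omega)\le1$, they satisfy $\mathbb E[\chi_I(A)\chi_J(B)]=\mathbf 1[I=J]\,(-\tau)^{|I|}$.

Let $\alpha,\beta>\omega$ be the probabilities of the two families. Expanding their indicators in this basis and applying the Cauchy–Schwarz inequality gives

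$$
\Pr[A\in\mathcal A,\ B\in\mathcal B]\ge\alpha\beta-\tau\sqrt{\alpha(1-\alpha)\beta(1-\beta)}>0.\qquad∎
$$

## B Proof of Lemma 3

Put $s=L^{-5}$. By (3), a given level above $L-R$ occurs in a bidder's type with probability at most $\theta<s$. Hence $x^*,y^*\le L-R$. Let $X=x^*+R$ and $Y=y^*+R$.

We first find many outcomes that are often affordable to both bidders. We then plant random levels on a few of them, and show that the frequently occurring states form a ladder.

**Step 1: A large set of candidate outcomes.** Let $\kappa=4/s$. Among the outcomes with $\pi(a)\le x^*$, let $B_1$ consist of the $\kappa/w_{x^*}$ with the largest values of $M_1a\xi_1-P_1(a)$, or all of them if there are fewer. The set $B_1$ depends only on $\ell_2$. Define $B_2$ symmetrically, so that it depends only on $\ell_1$.

Suppose bidder 1 wins an outcome outside $B_1$ at level $x^*$. Then $B_1$ has full size. By Lemma 1 and genericity, she has level $x^*$ at none of its members. This event has probability at most $e^{-\kappa}\le s/4$. The same holds for bidder 2.

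Define

$$
f_1(a)=\Pr[a\in B_1\mid\ell_2(a)=y^*],\qquad f_2(a)=\Pr[a\in B_2\mid\ell_1(a)=x^*].
$$

A union bound over outcomes and the independence of $\ell_1,\ell_2$ give the first inequality below. The size bounds on $B_1,B_2$ give the second.

$$
w_{x^*}w_{y^*}\sum_af_1(a)f_2(a)\ge s/2,\qquad w_{x^*}w_{y^*}\sum_af_j(a)\le\kappa\quad(j=1,2).
$$

Let $C=\{a:f_1(a),f_2(a)\ge L^{-11}\}$. Outcomes outside $C$ contribute at most $2\kappa L^{-11}\le s/4$ to the left side of the first inequality. Hence $|C|\ge s/(4w_{x^*}w_{y^*})$. By (3), for all $x\in[X]$ and $y\in[Y]$,

$$
|C|w_x,\ |C|w_y\ \ge\ \frac{s}{4\theta}\ \ge\ 2k^8.\tag{10}
$$

In particular, $|C|\ge2k$.

**Step 2: Planting.** Choose a uniformly random sequence of distinct outcomes $a_1,\dots,a_k\in C$. Choose levels $x_j\in[X]$ and $y_j\in[Y]$ uniformly and independently. Then draw $\ell_1,\ell_2$ independently from the prior, conditioned on the *plantings* $\ell_1(a_j)=x_j$ and $\ell_2(a_j)=y_j$ for all $j$. Let $c_j$ be the state of $a_j$. Define $K_t$ as the set of states that occur at least $kL^{-32-3t}$ times among $c_1,\dots,c_k$. For $t\le2r$, this threshold is at least $L^{32}$.

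We show that further plantings barely change the probability of an event about one bidder. Fix the plantings indexed by a set $J\subseteq[k]$, and then fix an event $Q$ about $\ell_2$. We claim that

$$
\mathbb E\,\big|\Pr[Q\mid\text{all plantings}]-\Pr[Q\mid\text{plantings in }J]\big|\le k^{-3}.\tag{11}
$$

Here both probabilities refer to the conditioned prior, and the expectation is over the remaining plantings.

To prove this, add the plantings one at a time. Under the current conditional distribution, the variables $(\mathbf 1[\ell_2(a)=y]-w_y)/\sqrt{w_y(1-w_y)}$ are orthonormal as $a$ ranges over the unplanted outcomes. Bessel's inequality gives

$$
\sum_{a\text{ unplanted}}\big(\Pr[Q\mid\ell_2(a)=y]-\Pr[Q]\big)^2\le1/w_y .
$$

The next planted outcome is uniform on at least $|C|/2$ outcomes. By (10), the expected absolute change is at most $(2/(|C|w_y))^{1/2}\le k^{-4}$. Summing over at most $k$ plantings proves (11). The same bound holds for events about $\ell_1$.

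**Step 3: Condition (L1).** With probability at least $L^{-2}$ we have $(x_1,y_1)=(x^*,y^*)$. Condition on this and on $a_1$. Given all plantings, the events $a_1\in B_1$ and $a_1\in B_2$ are independent. By (11) with $J=\{1\}$, they both occur with overall probability at least

$$
f_1(a_1)f_2(a_1)-2k^{-3}\ge L^{-23}.
$$

So with probability at least $L^{-25}$, the state $c_1$ is shared and has levels $(x^*,y^*)$.

There are at most $4L^4$ states, and $c_1,\dots,c_k$ are exchangeable. Hence $\Pr[c_1\notin K_0]\le4L^4L^{-32}\le L^{-27}$. Thus (L1) holds with probability at least $L^{-25}-L^{-27}$.

**Step 4: Condition (L2).** Condition on $\ell_2$ and on all $a_j$ and $y_j$. This determines the classes

$$
J_{\pi,y}=\{j:\pi(a_j)=\pi,\ y_j=y\},
$$

while the $x_j$ remain independent and uniform.

Fix a class $J$ of size at least $L^{32}$ and a level $x'\in[X]$. By Chebyshev's inequality, at least $|J|/(2L)$ of its indices have $x_j=x'$, except with probability $4L/|J|\le4L^{-31}$. Among these indices, some value of $\sigma(a_j)$ occurs at least $|J|/(2L(L+1))\ge|J|/L^3$ times.

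If $(x,\pi,y,\sigma)\in K_t$, then $|J_{\pi,y}|\ge kL^{-32-3t}$, so the state just found lies in $K_{t+1}$. There are at most $2L^3$ triples $(\pi,y,x')$, and the argument for the other bidder is symmetric. Thus (L2) fails with probability at most $16L^{-28}\le L^{-27}$.

**Step 5: Condition (L3).** Fix $j\ne j'$ and their two plantings. Call a value of the pair $(\pi(a_j),\pi(a_{j'}))$ *rare* if it has probability below $k^{-3}$ under the prior conditioned on these two plantings alone. Define rare values of $(\sigma(a_j),\sigma(a_{j'}))$ in the same way.

By (11) with $J=\{j,j'\}$, each of these two pairs takes a rare value in our experiment with probability at most $(L+1)^2k^{-3}+k^{-3}\le5L^2k^{-3}$. So, except with probability $5L^2/k\le L^{-27}$, no rare value occurs for any $j\ne j'$.

Suppose that none occurs, and fix $j\ne j'$. Keep the two plantings at $a_j,a_{j'}$, and let the levels at all other outcomes vary. Let $\mathcal A$ be the family of supports, outside $\{a_j,a_{j'}\}$, of those vectors $\ell_1$ that produce the observed pair $(\sigma(a_j),\sigma(a_{j'}))$. Define $\mathcal B$ in the same way from $\ell_2$ and $\pi$.

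Both families have probability at least $k^{-3}$. Each outcome belongs to a support independently with probability $\omega=\sum_xw_x\le L\theta^2<k^{-3}$. By Lemma 5, there are such vectors $\ell_1,\ell_2$ whose supports meet only in $a_j$ and $a_{j'}$. Since $\sigma$ depends only on $\ell_1$ and $\pi$ only on $\ell_2$, these two outcomes have the states $c_j$ and $c_{j'}$ in that profile. By Lemma 2, $\{c_j,c_{j'}\}$ is consistent. This holds for all $j\ne j'$, so $K_{2r}$ is consistent.

By Steps 3–5, conditions (L1)–(L3) hold together with probability at least $L^{-25}-3L^{-27}>0$. Hence a ladder exists. ∎
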